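# Routing Trees of Bounded Stretch and Maximum Capacity Path Expansion: A Characterization for Monotone, Symmetric, and Subadditive Path Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks for which path metrics every directed network has a single routing tree whose paths are all within a constant factor of optimal. The factor is called the stretch. We answer the question for all metrics that are monotone, subadditive, and independent of the order of the links. Such a metric has trees of bounded stretch if and only if it is, up to constant factors, the reciprocal of the capacity that a path can reach under a budget, for some expansion costs without economies of scale. These costs are given by an explicit formula. For every monotone metric, we also prove that a stretch attainable in all acyclic networks is attained in all networks by Dijkstra's algorithm, with one fixed ranking of paths. Two cases of Maximum Capacity Path (MCP) expansion are settled exactly: the max+sum cost, and the capacity reachable under a budget with linear sum-type costs. In both, the best possible stretch is 2, and it is attained in $O(m+n\log n)$ time on a network with $n$ nodes and $m$ arcs.

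**Key words:** Maximum Capacity Path (MCP); network expansion; Internet routing; routing algebra; stretch

## 1 Introduction

A Maximum Capacity Path (MCP) is a path whose narrowest arc is as wide as possible. When capacities can be bought, one may minimize the cost of reaching a given capacity, or maximize the capacity reached with a given budget. Deaconu and Tayyebi [1] study both problems for one source and one sink, with a cost that adds a max-type term to a sum-type term. They propose the case of many sinks for future work. General budget constraints are treated in Ref. [2].

With many sinks, Internet routing imposes a further condition. A router normally stores one next hop per destination. After the arcs are reversed, the selected paths therefore have to form a tree rooted at one node.

Sobrinho [3] and Gouda and Schneider [4] determined when all paths of such a tree can be optimal. The essential condition is isotonicity: appending the same link to two paths must not reverse their order. Many useful metrics violate it. One of them is the max+sum cost, which is also the form of the quickest path objective [5] and of the default metric of the EIGRP protocol [6]. For this reason, the single-label Algorithm 1 of Ref. [1] is not exact (see Section 3.2).

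Optimality can be recovered by keeping all non-dominated labels at each node [7, 8], at the price of larger tables. For two additive weights, a linear combination gives an approximation with one label [9]. To the best of our knowledge, there has been no description of the metrics for which one tree is always *nearly* optimal.

In this paper, the following results are proved.

1. For every monotone metric and every $\rho\ge1$, trees of stretch $\rho$ always exist if and only if an isotone ranking respects the metric up to the factor $\rho$ (Theorem 1). This extends the isotonicity criterion to approximation with no loss in the factor.
2. Budgeted MCP expansion with sum-type costs and no economies of scale always has a tree of stretch 2, and so does the max+sum cost. The factor 2 is optimal in both cases (Theorems 2 and 3).
3. The main result is the converse. Every monotone, symmetric, and subadditive metric with trees of bounded stretch is, up to constant factors, the metric of such a budgeted expansion problem. Allowing a bounded number of trees does not enlarge this class (Theorem 4).

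Throughout, each sink evaluates its own path. The total construction cost of the tree is not the objective.

Several ideas have precedents in other fields. Theorem 1 parallels Ohlmann's description of positional strategies by monotone universal graphs [10], which concerns exact optimality in two-player games. The label of Section 3 resembles Kalton's description of Orlicz norms by iterated two-dimensional norms [11]. Theorem 4 is related to the characterization of Orlicz function spaces by Montgomery-Smith and Semenov [12]. There, the support of a function can be divided at will. Links cannot be divided, and this is the main difficulty in Section 4. We also use the ski rental argument [13] and the moving knife of fair division [14]. None of these results is needed as a black box.

## 2 Routing Trees and Rankings

Let $\Lambda$ be any set of link types, and let $\Lambda^*$ be the set of finite words over it. The empty word is $\varepsilon$, and $x^k$ is the concatenation of $k$ copies of $x$. We write $x\sqsubseteq y$ if $x$ is obtained from $y$ by deleting zero or more letters.

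A *network* is a finite directed graph, possibly with parallel arcs, together with a type for each arc and a source $s$ from which every node is reachable. A path is identified with the word of its types. A *metric* is a function $F:\Lambda^*\to[0,\infty)$ with $F(\varepsilon)=0$. It is called

- *monotone* if $x\sqsubseteq y$ implies $F(x)\le F(y)$;
- *symmetric* if permuting the letters of a word does not change its value;
- *subadditive* if $F(xy)\le F(x)+F(y)$.

**Definition 1** A *routing tree* $T$ is a spanning out-tree rooted at $s$. Its path to $v$ is denoted by $T_v$. The tree has *stretch* $\rho\ge 1$ if $F(T_v)\le\rho F(P)$ for every node $v$ and every $sv$-path $P$.

**Definition 2** A *$\rho$-ranking* for $F$ is a total preorder $\preceq$ on $\Lambda^*$ such that, for all words $x,y$ and all types $e$,

- (R1) $x\preceq xe$;
- (R2) $x\preceq y$ implies $xe\preceq ye$;
- (R3) $x\preceq y$ implies $F(x)\le\rho F(y)$.

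We write $x\prec y$ if $y\preceq x$ fails.

**Lemma 1** Dijkstra's algorithm, with paths compared by a $\rho$-ranking, returns a routing tree of stretch $\rho$.

**Proof** By (R1), the nodes are selected in non-decreasing order of their labels. Consider an arc $(p,v)$ of type $e$. If $p$ is selected before $v$, the arc is examined, and $T_v\preceq T_pe$. Otherwise, $T_v\preceq T_p\preceq T_pe$. Induction along any $sv$-path $P$, using (R2), gives $T_v\preceq P$. Now apply (R3). ■

The converse is less immediate, because a tree may be chosen with knowledge of the whole network, and differently in each network.

**Lemma 2** Let $F$ be monotone, and suppose that every acyclic network has a routing tree of stretch $\rho$. Then there are sets $N(y)\subseteq\Lambda^*$, for $y\in\Lambda^*$, such that:

(a) they are linearly ordered by inclusion and closed under deleting letters, and $N(\varepsilon)=\{\varepsilon\}$;

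(b) if $x\in N(y)$, then $F(x)\le\rho F(y)$, and $xe\in N(ye)$ for every type $e$.

**Proof** We build an infinite acyclic network. Let $V_0=\{s\}$, and obtain $V_{j+1}$ by adding to $V_j$ all finite nonempty subsets of $V_j\times\Lambda$. The node set is $V=\bigcup_jV_j$. For each $(p,e)\in v$, there is an arc of type $e$ from $p$ to $v$. Let $\mathcal P(v)$ be the set of words of $sv$-paths. Every word belongs to some $\mathcal P(v)$.

A choice of one element $\chi(v)\in v$ for every $v\ne s$ defines a tree path $a(v)$ to each node. We want
$$F(a(v))\le\rho F(y)\qquad\text{for all }v\in V,\ y\in\mathcal P(v).\tag{1}$$
Each node has finitely many entering arcs and finitely many ancestors. Hence the condition at one node involves finitely many choices. By hypothesis, the conditions at any finite set of nodes can be met together. Compactness of a product of finite sets gives a choice $\chi$ satisfying Formula (1).

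Next, there is a linear order on $V\times\Lambda$ such that
$$\alpha\le\alpha'\ \Longrightarrow\ \text{some node }v\text{ has }\alpha'\in v\text{ and }\chi(v)=\alpha.\tag{2}$$
Indeed, a finite set $K\subseteq V\times\Lambda$ can be ordered in this way by putting $\chi(K)$ first, deleting it, and repeating. A second application of compactness, to the set of binary relations on $V\times\Lambda$, gives the order on the whole set.

For $\alpha=(p,e)$, put $a(\alpha)=a(p)e$ and $\mathcal P(\alpha)=\mathcal P(p)e$. Define
$$D(y)=\{\alpha:\ \alpha\le\alpha'\text{ for some }\alpha'\text{ with }y\in\mathcal P(\alpha')\},$$
$$N(y)=\{\varepsilon\}\cup\{x:\ x\sqsubseteq a(\alpha)\text{ for some }\alpha\in D(y)\}.$$
The sets $D(y)$ are initial segments of a linear order, and $D(\varepsilon)$ is empty. This proves (a).

Let $x\in N(y)$. There is a node $v$ with $x\sqsubseteq a(v)$ and $y\in\mathcal P(v)$. This is clear for $x=\varepsilon$, and follows from Formula (2) otherwise. Formula (1) and monotonicity give $F(x)\le\rho F(y)$. Moreover, $(v,e)\in D(ye)$ and $xe\sqsubseteq a(v)e$. So $xe\in N(ye)$. ■

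**Theorem 1** For a monotone metric $F$ and $\rho\ge1$, the following are equivalent:

(a) every network has a routing tree of stretch $\rho$;

(b) every acyclic network has a routing tree of stretch $\rho$;

(c) $F$ has a $\rho$-ranking.

**Proof** By Lemma 1, only the implication from (b) to (c) remains. Take the sets of Lemma 2. For $X\subseteq\Lambda^*$, let $\mathrm{cl}(X)$ be the intersection of all sets $N(y)$ that contain $X$, or $\Lambda^*$ if there is none.

These closures are closed under deleting letters. They are also linearly ordered by inclusion. To see this, let $x\in\mathrm{cl}(X)\setminus\mathrm{cl}(Y)$. Some $N(y)\supseteq Y$ omits $x$. Every $N(y')\supseteq X$ contains $x$, and hence contains $N(y)$. Thus $\mathrm{cl}(Y)\subseteq\mathrm{cl}(X)$.

Define
$$\psi(\varepsilon)=\mathrm{cl}(\{\varepsilon\})=\{\varepsilon\},\qquad \psi(xe)=\mathrm{cl}(\psi(x)e),$$
and put $x\preceq y$ when $\psi(x)\subseteq\psi(y)$. This is a total preorder. Closure under deletion gives (R1), and the definition gives (R2). Induction with Lemma 2(b) shows that $x\in\psi(x)\subseteq N(x)$. Therefore $x\preceq y$ implies $x\in N(y)$, which gives (R3). ■

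This proof is not constructive. The next two sections give explicit rankings.

## 3 Routing Trees for MCP Expansion

Let $b(e,z)\in[0,\infty]$ be the cost of giving capacity $z>0$ to a link of type $e$. It is assumed finite for at least one $z$. The costs have *no economies of scale* if $b(e,z)/z$ is non-decreasing in $z$. This holds for every convex cost that vanishes at zero.

With a budget $W>0$, a path $x=e_1\cdots e_k$ can reach the capacity
$$Z(x)=\sup\Big\{z>0:\ \sum_i b(e_i,z)\le W\Big\}.$$
Substitute $z=W/\tau$, and let $\pi_e(\tau)=b(e,z)/z$. Each $\pi_e:(0,\infty)\to[0,\infty]$ is non-increasing and not identically infinite. We call such functions *prices*. Every family of prices arises in this way. The *expansion metric* is
$$E(x)=\frac{W}{Z(x)}=\inf\Big\{\tau>0:\ \sum_i\pi_{e_i}(\tau)\le\tau\Big\}.\tag{3}$$
It is monotone and symmetric. It is also subadditive: if $\tau$ and $\tau'$ are feasible for $x$ and $y$, then $\tau+\tau'$ is feasible for $xy$.

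We also use the metric and the update rule
$$C(x)=\inf_{\tau>0}\Big(\tau+\sum_i\pi_{e_i}(\tau)\Big),\qquad U_e(\lambda)=\inf\{\tau>0:\ \tau\ge\lambda+\pi_e(\tau)\}.\tag{4}$$
The *label* of a path is defined by $L(\varepsilon)=0$ and $L(xe)=U_e(L(x))$. Algorithm 1 minimizes it.

**Algorithm 1** Routing tree for MCP expansion

```
Input: a network and the update rules U_e
L(s) = 0; L(v) = ∞ for every v ≠ s;
while some node is unselected do
    Select an unselected node p with the smallest L(p);
    for each arc (p, v), of type e, with v unselected do
        if U_e(L(p)) < L(v) then
            L(v) = U_e(L(p));
            Record this arc as the tree arc entering v;
        end if
    end for
end while
Output: the recorded arcs
```

**Lemma 3** Every word $x$ satisfies $E(x)\le L(x)\le C(x)\le2E(x)$.

**Proof** Let $x=e_1\cdots e_k$ and $\lambda_i=L(e_1\cdots e_i)$. This sequence is non-decreasing.

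Take $\tau>\lambda_k$. Every $\tau'\in(\lambda_i,\tau]$ satisfies
$$\tau'\ge\lambda_{i-1}+\pi_{e_i}(\tau')\ge\lambda_{i-1}+\pi_{e_i}(\tau).$$
So $\pi_{e_i}(\tau)\le\lambda_i-\lambda_{i-1}$. Summing gives $\sum_i\pi_{e_i}(\tau)\le\lambda_k<\tau$. Hence $E(x)\le L(x)$.

Now take any $\tau>0$ at which all the prices on $x$ are finite, and put $\tau_i=\tau+\sum_{j\le i}\pi_{e_j}(\tau)$. If $\lambda_{i-1}\le\tau_{i-1}$, then $\tau_i\ge\lambda_{i-1}+\pi_{e_i}(\tau_i)$, so $\lambda_i\le\tau_i$. By induction, $L(x)\le C(x)$.

The last inequality follows by inserting into Eq. (4) any $\tau$ that is feasible in Eq. (3). ■

**Theorem 2** For any prices, Algorithm 1 returns a tree of stretch 2 for both $E$ and $C$. It uses at most $m$ evaluations of the rules $U_e$ and $O(m+n\log n)$ other operations.

**Proof** Each $U_e$ is non-decreasing and satisfies $U_e(\lambda)\ge\lambda$. So comparison by $L$ satisfies (R1) and (R2). By Lemma 3, $L(x)\le L(y)$ implies both $E(x)\le2E(y)$ and $C(x)\le2C(y)$. Lemma 1 gives the stretch. The time bound is that of Dijkstra's algorithm with Fibonacci heaps [15]. ■

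### 3.1 Max+sum and linear-cost cases

In the first problem of Ref. [1], the target capacity is fixed. A link then has a supervision cost $u_e\ge0$ and a construction cost $b_e\ge0$. Let $\pi_e(\tau)=b_e$ for $\tau\ge u_e$, and $\pi_e(\tau)=\infty$ otherwise. Then
$$C(x)=\max_i u_{e_i}+\sum_i b_{e_i},\qquad U_e(\lambda)=\max\{\lambda+b_e,\ u_e\}.\tag{5}$$

In the linear-cost case of the second problem, there is no supervision cost. A link has a present capacity $c_e\ge0$, a positive limit $\hat c_e\ge c_e$, and a rate $r_e\ge0$. Its cost is $r_e\max\{z-c_e,0\}$ for $z\le\hat c_e$, and is infinite above the limit. Solving the inequality in Eq. (4) gives
$$U_e(\lambda)=\max\Big\{\lambda,\ \frac W{\hat c_e},\ \frac{\lambda+r_e}{1+r_ec_e/W}\Big\}.\tag{6}$$

**Theorem 3** Each of the following can be found in $O(m+n\log n)$ time:

(a) a routing tree in which every node has at most twice its minimum max+sum cost;

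(b) for linear costs, a routing tree in which every node can reach, with budget $W$, at least half the capacity it could reach on its best path.

In both cases, for every $\rho<2$, some acyclic network has no routing tree of stretch $\rho$.

**Proof** The upper bounds follow from Theorem 2 and Eqs. (5) and (6).

For the lower bound in (a), take nodes $s=0,1,\dots,2N$. Join $i-1$ to $i$ by two arcs, with $(u,b)=(0,1)$ and $(u,b)=(N,0)$. The optimum at node $i$ is $\min\{i,N\}$. A tree with no arc of the second kind has ratio 2 at node $2N$. Otherwise, let its first such arc enter node $i$. The ratio there is
$$\frac{N+i-1}{\min\{i,N\}}\ge2-\frac1N .$$

For (b), let $W=1$. Type $a$ has $c=0$ and $\hat c=r=1$. For $u\ge1$, type $h(u)$ has $c=\hat c=1/u$. Then $E(x)$ is the maximum of the number of letters $a$ in $x$ and the values $u$ occurring in $x$.

Suppose that stretch $\rho<2$ is attainable in all acyclic networks. Take a $\rho$-ranking from Theorem 1, and fix $\gamma\in(\rho,2)$. Put
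$$s_k=\sum_{i=0}^{k-1}\lfloor\gamma^i\rfloor,\qquad y_k=h(\gamma^k)\,a^{\lfloor\gamma^k\rfloor}.$$
Since $E(y_k)=\gamma^k$, (R3) gives $y_k\prec h(\gamma^{k+1})$. Starting from $\varepsilon\preceq h(1)$, induction with (R2) yields
$$a^{s_{k+1}}\preceq y_k\prec h(\gamma^{k+1}).$$
Thus $s_{k+1}\le\rho\gamma^k$ for all $k$. But $s_{k+1}/\gamma^k$ tends to $\gamma/(\gamma-1)>2$, a contradiction. ■

The assumption on economies of scale cannot be dropped. In the last construction, replace the cost $z$ of type $a$ by $z^{1/p}$, where $p>1$, and replace $h(u)$ by $h(u^p)$. The metric becomes $E^p$, so no stretch below $2^p$ is attainable.

### 3.2 Example

Take nodes $0,1,\dots,k$, with $k\ge3$. Join consecutive nodes by arcs with $(u,b)=(0,1)$ and $(u,b)=(2,0)$. Parallel arcs can be avoided by inserting arcs of zero cost. The optimum at node $k$ is 2.

Algorithm 1 of Ref. [1] keeps the path of least current max+sum cost. At node $i$, it compares the values $i$ and $i+1$, so it always takes the first arc and returns cost $k$. Theorem 1 of Ref. [1] therefore does not hold as stated, and the error is unbounded.

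Rule (5) produces the labels $0,1,2,2,\dots,2$. Its path uses the first kind of arc at most twice, and costs at most 4.

## 4 Metrics with Routing Trees of Bounded Stretch

We now show that expansion metrics are essentially the only examples. In Sections 4.1 and 4.2, $F$ is monotone and symmetric, and a $\rho$-ranking $\preceq$ is fixed.

The idea is to give a link the weight $1/k$ when about $k$ copies of it reach a given value of $F$. A covering argument shows that a path of large total weight is expensive. A packing argument shows that a path of small total weight is cheap.

### 4.1 Paths of large weight

**Lemma 4** Let $\Omega$ be a finite nonempty linearly ordered set. For $i=1,\dots,k$, let $\Pi_i$ be a partition of $\Omega$ into $n_i$ nonempty intervals. If $\sum_i1/n_i\ge5$, then $\Omega$ can be covered using at most one interval from each partition.

**Proof** We use induction on $k$. Let $\nu=\min_in_i$. If $\nu=1$, one interval suffices.

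Otherwise, we choose an interval $I$ of some $\Pi_j$, delete $I$ from $\Omega$, and discard $\Pi_j$. Each other partition induces a partition of the remaining set into $n_i'$ intervals, where $1\le n_i'\le n_i$. It is enough to choose $I$ so that the sum of reciprocals does not decrease. Discarding $\Pi_j$ loses at most $1/\nu$. Let $H=\{i:n_i\le2\nu\}$.

**Case 1:** $\sum_{i\in H}1/n_i\ge3$. Let $I\in\Pi_j$ be the longest of the first intervals of the partitions indexed by $H$. For $i\in H\setminus\{j\}$, we have $n_i'\le n_i-1$, so
$$\frac1{n_i'}-\frac1{n_i}\ge\frac1{n_i^2}\ge\frac1{2\nu n_i}.$$
The total gain is at least $(3-1)/(2\nu)=1/\nu$.

**Case 2:** $\sum_{i\notin H}1/n_i\ge2$. Take $j$ with $n_j=\nu$, and choose $I\in\Pi_j$ uniformly at random. All but at most $\nu-1$ intervals of $\Pi_i$ lie inside a single interval of $\Pi_j$. Hence, for $i\notin H$,
$$\mathbf E[n_i']\le n_i-\frac{n_i-\nu}{\nu}\le n_i\Big(1-\frac1{2\nu}\Big).$$
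By Jensen's inequality, $\mathbf E[1/n_i']\ge1/n_i+1/(2\nu n_i)$. The expected gain is at least $1/\nu$, so some choice of $I$ works. ■

**Lemma 5** Let $x=e_1\cdots e_k$, and let $n_i$ be positive integers with $F(e_i^{n_i})>\rho F(x)$. Then $\sum_i1/n_i<5$.

**Proof** Let $\Omega$ consist of the words formed from $e_1,\dots,e_k$ in any order, with each index used at most once. Words that are equivalent under $\preceq$ are treated as one point. Every $y\in\Omega$ has $F(y)\le F(x)$. By (R1) and (R3), $\varepsilon\preceq y\prec e_i^{n_i}$. So the sets
$$\{y\in\Omega:\ e_i^{j-1}\preceq y\prec e_i^{j}\},\qquad j=1,\dots,n_i,$$
partition $\Omega$ into at most $n_i$ intervals.

Suppose that $\sum_i1/n_i\ge5$, and take the cover from Lemma 4. Start with $y=\varepsilon$. If $y$ lies in the interval chosen for index $i$, say the $j$-th one, replace $y$ by $ye_i$. By (R2), $e_i^j\preceq ye_i$. By (R1), no later word returns to that interval.

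Thus no index is used twice, and the word always remains in $\Omega$. Since $\Omega$ is covered, the process never stops. This is impossible with $k$ indices. ■

### 4.2 Paths of small weight

A *slot* is a pair $[x,y]$ of words with $x\preceq y$. A word $g$ *fits* in it if $xg\preceq y$. Two slots $[x,y]$ and $[x',y']$ *conflict* if $x\prec y'$ and $x'\prec y$. A *ladder* with $N$ steps is a sequence $x_0\preceq\dots\preceq x_N$, and its *steps* are the slots $[x_{j-1},x_j]$. We need two observations.

**(O1)** Suppose that $g_1,\dots,g_k$ fit in pairwise non-conflicting slots $[x_i,y_i]$ with $F(y_i)\le\tau$. Then $F(g_1\cdots g_k)\le\rho\tau$.

Indeed, sort the slots by left end, breaking ties by right end. Then $y_i\preceq x_{i+1}$. By (R1), (R2), and induction, $g_1\cdots g_i\preceq y_i$. Now apply (R3) and symmetry.

**(O2)** Independent uniformly random steps of two ladders, with $N$ and $N'$ steps, conflict with probability at most $1/N+1/N'$.

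Indeed, suppose that the pairs of steps $(j,j')$ and $(l,l')$ both conflict, with $j<l$ and $j'>l'$. Then
$$x_{l-1}\prec x'_{l'}\preceq x'_{j'-1}\prec x_j\preceq x_{l-1},$$
which is impossible. So distinct conflicting pairs have distinct sums $j+j'$, and there are fewer than $N+N'$ of them.

**Lemma 6** Let $g_1,\dots,g_k$ be words, and let $n_i$ be positive integers with $F(g_i^{n_i})\le\tau$. There is a random set $S\subseteq\{1,\dots,k\}$ such that
$$F\Big(\prod_{i\in S}g_i\Big)\le\rho\tau\ \text{ always},\qquad \Pr[i\notin S]\le2\sum_j\frac1{n_j}\ \text{ for every }i.$$

**Proof** Assume that $n_1\le\dots\le n_k$. For each $i$, independently choose a uniformly random step of the ladder $\varepsilon,g_i,\dots,g_i^{n_i}$. The word $g_i$ fits in this step. Put $i$ in $S$ if its step conflicts with no step chosen for an index $j<i$.

Observation (O1) gives the first claim. By (O2), a conflict with $j<i$ has probability at most $2/n_j$, which gives the second. ■

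Lemma 6 places most of the words. The difficulty is to place all of them, because every step available to one word may lie inside the step chosen for another. The next lemma resolves this with a loss that does not depend on the number of words.

**Lemma 7** Let $g_1,\dots,g_k$ be words, and let $n_i$ be positive integers with $F(g_i^{n_i})\le\tau$. If $\sum_i1/n_i\le2^{-14}$, then $F(g_1\cdots g_k)\le\rho^3\tau$.

**Proof** Assume that $k\ge1$. Put $N_t=2^{t+4}$ for $t\ge1$, so that $\sum_t1/N_t=1/16$.

**Step 1: Grouping.** We partition the given words into groups whose concatenations $G_1,\dots,G_R$ satisfy
$$F\big(G_t^{N_t^2}\big)\le\rho\tau.\tag{7}$$
Call $1/n_i$ the weight of index $i$. Before round $t$, we maintain that the ungrouped indices have total weight at most $1/(16N_t^2)$. For $t=1$, this is the hypothesis.

In round $t$, apply Lemma 6 to the words $g_i^{N_t^2}$ for the ungrouped indices, with the integers $\lfloor n_i/N_t^2\rfloor$. Since $n_i\ge16N_t^2$, these integers are at least $n_i/(2N_t^2)$. Each index is therefore omitted with probability at most $4N_t^2/(16N_t^2)=1/4$.

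Some outcome $S$ omits at most a quarter of the ungrouped weight. Take it as group $t$. It is nonempty, the invariant holds for round $t+1$, and Formula (7) follows by symmetry. So the process ends after finitely many rounds.

**Step 2: Common ladders.** Apply Lemma 6 to the words $G_t^{N_t}$, with the integers $N_t$ and the threshold $\rho\tau$. We obtain a random set $S\subseteq\{1,\dots,R\}$ such that
$$F\Big(\prod_{t\in S}G_t^{N_t}\Big)\le\rho^2\tau,\qquad\Pr[t\notin S]\le\frac18.\tag{8}$$

Give $G_t$ the weight $1/N_t$. For $\theta\in[0,1]$, consider all concatenations of words $G_t$ with $t\in S$, repetitions allowed, whose total weight is at most $\theta$. There are finitely many, and $\varepsilon$ is one of them. Let $x_S(\theta)$ be a largest one under $\preceq$.

The word $x_S(\theta)$ is non-decreasing in $\theta$. It uses $G_t$ at most $N_t$ times, so $F(x_S(\theta))\le\rho^2\tau$ by Formula (8).

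For every $t\le R$, whether or not $t\in S$, let $\mathcal L(S,t)$ be the ladder
$$x_S(0),\ x_S(1/N_t),\ x_S(2/N_t),\ \dots,\ x_S(1).$$
If $t\in S$, maximality shows that $G_t$ fits in every step of this ladder.

A *random $t$-step* is obtained by drawing $S$ and then a uniformly random step of $\mathcal L(S,t)$. For a slot $I$, let $\mu_t(I)$ be the probability that a random $t$-step conflicts with $I$. We claim that
$$\mu_t(I)\le\mu_R(I)+\frac2{N_t}.\tag{9}$$
Fix $S$, and consider the steps of $\mathcal L(S,t)$ that conflict with $I$. Each of them, except the first and the last, has both ends strictly between the ends of $I$. All the $N_R/N_t$ steps of $\mathcal L(S,R)$ that subdivide it then conflict with $I$. Averaging over $S$ proves Formula (9).

Also, if $I$ is itself a random $t$-step, then (O2) gives
$$\mathbf E[\mu_R(I)]\le\frac1{N_t}+\frac1{N_R}\le\frac2{N_t}.\tag{10}$$

**Step 3: Placing every group.** We choose pairwise non-conflicting slots $I_1,\dots,I_R$ in this order. Each $I_t$ is to be a step of some $\mathcal L(S,t)$ with $t\in S$, and is to satisfy $\mu_R(I_t)\le4/N_t$.

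Given $I_1,\dots,I_{t-1}$, draw a random $t$-step $I$. It can fail in three ways.

- The drawn set $S$ omits $t$. By Formula (8), this has probability at most $1/8$.
- We have $\mu_R(I)>4/N_t$. By Formula (10) and Markov's inequality, this has probability at most $1/2$.
- The slot $I$ conflicts with some $I_j$, $j<t$. By Formula (9), this has probability at most
$$\sum_{j<t}\Big(\frac4{N_j}+\frac2{N_t}\Big)\le\sum_{j<t}\frac5{N_j}\le\frac5{16}.$$

These bounds add up to $15/16$, so a suitable $I_t$ exists.

Each $G_t$ fits in $I_t$, and the right end of $I_t$ has value at most $\rho^2\tau$. By (O1), $F(G_1\cdots G_R)\le\rho^3\tau$. Symmetry completes the proof. ■

### 4.3 Characterization

We first reduce several trees to one.

**Lemma 8** Let $F$ be monotone and subadditive, and let $T^1,\dots,T^q$ be routing trees of a network. There is a routing tree $T$ with $F(T_v)\le4q\min_iF(T^i_v)$ for every node $v$.

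**Proof** Put $f(v)=\min_iF(T^i_v)$. Let $\ell(v)=0$ if $f(v)=0$. Otherwise, let $\ell(v)$ be the least number $2^j\ge f(v)$ with $j\in\mathbf Z$. Let $i(v)$ be the least index $i$ with $F(T^i_v)\le\ell(v)$. Give each $v\ne s$ its entering arc in $T^{i(v)}$.

By monotonicity, the pair $(\ell,i)$ does not increase lexicographically from a node to its parent. A cycle would have a constant pair and would lie in one tree. So the chosen arcs form a routing tree $T$.

Split $T_v$ into maximal pieces on which the heads of the arcs have the same pair $(\ell,i)$. Such a piece is part of a path of $T^i$ with value at most $\ell$. Each value $\ell\le\ell(v)$ occurs in at most $q$ pieces. Subadditivity gives $F(T_v)\le2q\,\ell(v)\le4qf(v)$. ■

For a metric $F$, define prices by
$$\pi_e(\tau)=\inf\Big\{\frac{F(e^k)}k:\ k\ge1,\ F(e^k)\le\tau\Big\},\tag{11}$$
where the infimum of the empty set is $\infty$. Let $E_F$ be their expansion metric. It depends only on the values of $F$ on paths made of a single link type.

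**Theorem 4** Let $F$ be a monotone, symmetric, and subadditive metric. The following are equivalent:

(a) for some $\rho$, every network has a routing tree of stretch $\rho$;

(b) for some $q$ and $\rho$, every acyclic network has $q$ routing trees such that each node has, in one of them, a path within the factor $\rho$ of its optimum;

(c) there are an expansion metric $E$ and constants $\kappa_1,\kappa_2>0$ with $\kappa_1E\le F\le\kappa_2E$.

More precisely, if every acyclic network has a routing tree of stretch $\rho$, then
$$\frac{E_F(x)}{10\rho}\le F(x)\le2^{17}\rho^3E_F(x)\qquad\text{for all }x\in\Lambda^*,\tag{12}$$
and Algorithm 1 with the prices (11) has stretch at most $2^{22}\rho^4$ for $F$ in every network.

**Proof** By Theorem 2, (c) implies (a) with stretch $2\kappa_2/\kappa_1$. Clearly, (a) implies (b). By Lemma 8, (b) gives one tree of stretch $4q\rho$ in every acyclic network. So it is enough to prove Formula (12), which also yields the last assertion through Theorem 2.

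Take a $\rho$-ranking from Theorem 1. For $\tau>0$, put
$$m_e(\tau)=\sup\{k\ge0:\ F(e^k)\le\tau\}.$$
With the conventions $1/0=\infty$ and $1/\infty=0$, we have
$$\frac{\tau}{2m_e(\tau)}\le\pi_e(\tau)\le\frac{\tau}{m_e(\tau)}.\tag{13}$$
This is immediate if $M=m_e(\tau)$ is $0$ or $\infty$. Otherwise, taking $k=M$ in Eq. (11) gives the upper bound. For $1\le k\le M$, monotonicity and subadditivity give
$$\tau<F(e^{M+1})\le\big(\lfloor M/k\rfloor+1\big)F(e^k)\le2M\,\frac{F(e^k)}k,$$
which is the lower bound.

Let $x=e_1\cdots e_k$, and write $m_i=m_{e_i}(\tau)$.

For the first inequality of Formula (12), take any $\tau>\rho F(x)$. Then every $m_i\ge1$. Apply Lemma 5, with $n_i=m_i+1$, to the word formed by the letters with finite $m_i$. It gives $\sum_i1/(m_i+1)<5$, so $\sum_i1/m_i<10$. By Formula (13),
$$\sum_i\pi_{e_i}(10\tau)\le\sum_i\pi_{e_i}(\tau)\le10\tau.$$
Hence $E_F(x)\le10\tau$, and so $E_F(x)\le10\rho F(x)$.

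For the second inequality, take any $\tau>0$ with $\sum_i\pi_{e_i}(\tau)\le\tau$. By Formula (13), every $m_i\ge1$ and $\sum_i1/m_i\le2$. Replacing the infinite values by large integers, we obtain positive integers $n_i$ with $F(e_i^{n_i})\le\tau$ and $\sum_i1/n_i\le3$.

Make each letter of weight $1/n_i>2^{-15}$ a group by itself. Such a group has value at most $\tau$. Pack the other letters greedily into groups of weight in $(2^{-15},2^{-14}]$, with at most one lighter group left over. By Lemma 7, each of these groups has value at most $\rho^3\tau$.

There are at most $3\cdot2^{15}+1\le2^{17}$ groups in all. Symmetry and subadditivity give $F(x)\le2^{17}\rho^3\tau$. Taking the infimum over $\tau$ finishes the proof. ■

### 4.4 Example: norms of link weights

Let the link types be positive numbers. Let $F$ be given by a *symmetric norm*, that is, a norm on finitely supported real sequences that is invariant under permutations and sign changes. Such a metric is monotone, symmetric, and subadditive.

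An *Orlicz norm* has the form
$$\|w\|_\Phi=\inf\Big\{\tau>0:\ \sum_i\Phi(|w_i|/\tau)\le1\Big\}.$$
Here $\Phi:[0,\infty)\to[0,\infty]$ is convex, $\Phi(0)=0$, and $\Phi$ is neither identically zero nor identically infinite on $(0,\infty)$.

**Corollary 1** A symmetric norm has routing trees of bounded stretch in all networks if and only if it is equivalent to an Orlicz norm. Every Orlicz norm has routing trees of stretch 2.

**Proof** An Orlicz norm is the expansion metric for $W=1$ and $b(w,z)=\Phi(wz)$. Theorem 2 gives the second statement and the "if" direction.

Conversely, let $\varphi(k)$ be the norm of a sequence of $k$ ones. Eq. (11) becomes $\pi_w(\tau)=\tau\Psi(w/\tau)$, where
$$\Psi(t)=t\cdot\inf\{\varphi(k)/k:\ k\ge1,\ t\varphi(k)\le1\}.$$
Since $\Psi(t)/t$ is non-decreasing, $\Phi(t)=\int_0^t\Psi(y)\,dy/y$ is convex and satisfies $\Psi(t/2)\le\Phi(t)\le\Psi(t)$. It is finite near zero and infinite for large $t$. Therefore $E_F/2\le\|\cdot\|_\Phi\le E_F$, and Formula (12) applies. ■

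The sum of the $k$ largest link weights has trees of stretch 2 for every $k$. Indeed, it equals $C$ for the prices $\pi_w(\tau)=\max\{w-\tau/k,0\}$.

In contrast, consider $F(w)=\sum_iw_{(i)}/\sqrt i$, where $w_{(1)}\ge w_{(2)}\ge\cdots$ are the sorted weights. Here $\varphi(k)\le2\sqrt k$. For $\tau=3\|w\|_2$, this gives $m_{w_i}(\tau)\ge\tau^2/(8w_i^2)$, so $E_F(w)\le3\|w\|_2$ by Formula (13).

Take $w_i=1/\sqrt i$ for $i\le k$, and let $H_k$ be the $k$-th harmonic number. Then $F(w)=H_k$, whereas $E_F(w)\le3\sqrt{H_k}$. Formula (12) fails for every fixed $\rho$ once $k$ is large. So no bounded number of routing trees gives bounded stretch for this metric.

## 5 Conclusion

Among monotone, symmetric, and subadditive metrics on directed networks, those with routing trees of bounded stretch are exactly the ones equivalent to budgeted MCP expansion without economies of scale. The expansion costs can be read from paths of a single link type, and one numerical label per node then gives a tree of bounded stretch. For the max+sum cost and for budgeted expansion with linear costs, the optimal stretch is exactly 2.

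The constants in Formula (12) were not optimized, and we do not know whether its total dependence $\rho^4$ can be made linear. It also remains to characterize the metrics of bounded stretch when only undirected networks are allowed, or when a route may switch among a bounded number of table entries at every node.
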